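# Lower bounds on the subsample size for moment-assisted Cox regression with multivariate t covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-assisted subsampling corrects a Cox regression fitted to $r$ uniformly sampled records by using sample moments of all $n$ records. Existing theory gives whole-data efficiency once $r\gg n^{1/2}$. We study the limits of this approach for two or more time-independent multivariate $t_\nu$ covariates, with a nonzero coefficient vector, independent censoring and finite follow-up. For $\nu>2$, the estimator of Su and Wang (2025) with the exact optimal moment is efficient if and only if $r\gg n^{(\nu+1)/(2\nu-1)}$, and no other fixed square-integrable moment function does better. For the $t_{10}$ covariates of their simulation, the threshold is $n^{11/19}$. A trimmed one-step estimator restores the condition $r\gg n^{1/2}$ for covariates with finite variance, provided the information is nonsingular and a positive fraction of subjects reach the end of the study. For $1<\nu<2$, the whole-data estimator of the direction of the coefficient vector is asymptotically normal at rate $n^{-3/(2\nu+2)}$. With $r=o(n)$, no method using finitely many finite-precision moments attains this rate uniformly over baseline hazards and censoring distributions, however many moments it uses.

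## 1 Introduction

The Cox model (Cox, 1972) is the standard regression model for censored failure times. Maximizing its partial likelihood is costly for large datasets, and subsampling is a common remedy. Nonuniform sampling probabilities can reduce the variance of a subsample estimator (Zhang et al., 2024; Han et al., 2026), but its error remains of order $r^{-1/2}$, where $r$ is the subsample size.

A faster rate is possible if the subsample estimator is corrected by an average over all $n$ records. The one-step efficient score (OSES) estimator of Wang, Zeng and Lin (2024) attains whole-data efficiency when $r\gg n^{1/2}$. Su and Wang (2024) obtained the same condition for smooth M-estimation. Building on Su, Wang and Wang (2023), Su and Wang (2025) proposed the moment-assisted estimator MCox and identified the efficient score as its optimal moment. For that moment, their Condition 3(ii) again reduces to $r\gg n^{1/2}$.

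These guarantees rest on a linear expansion of the subsample score with a remainder of order $1/r$. Such an expansion is classical for bounded covariates. The simulation of Su and Wang (2025), however, uses multivariate $t$ covariates, for which the relative risk has infinite mean. In linear regression, heavy tails are known to favor nonuniform selection of records (Wang, Yang and Stufken, 2019). It is therefore natural to ask how far moments can compensate for a uniform subsample in this setting.

This paper answers the question for the multivariate $t_\nu$ design with $\nu>1$, $\nu\ne2$. Table 1 summarizes the results. For every $\nu>2$, the remainder is polynomially larger than $1/r$. We find its limit distribution, which gives a sharp threshold for MCox. For $1<\nu<2$, the obstruction applies to every method based on a uniform subsample and finitely many finite-precision moments.

**Table 1.** Subsample size for whole-data accuracy. Section 2 gives the full conditions for the last three rows.

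| Covariates | Method | Subsample size | Source |
|---|---|---|---|
| Bounded | OSES; MCox with the optimal moment | $r\gg n^{1/2}$ suffices | Earlier work |
| $t_\nu$, $\nu>2$ | MCox with the exact optimal moment | $r\gg n^{(\nu+1)/(2\nu-1)}$ is necessary and sufficient | Theorem 1 |
| Finite variance | Trimmed one-step estimator | $r\gg n^{1/2}$ suffices | Theorem 5 |
| $t_\nu$, $1<\nu<2$ | Any finite moment method, on the worst-case time scale | $r$ of order $n$ is necessary for the direction of the coefficient | Theorems 3 and 4 |

The proofs adapt several known ideas. Sparse risk sets converge to a gamma process, whose normalized jumps have the Poisson–Dirichlet law of Kingman (1975). Caron and Teh (2012) used this process as a prior for rankings. The use of Ramsey's theorem to make an algorithm order-invariant goes back to Yao (1981) and Moran, Snir and Manber (1985). We combine it with the Hilbert matrix argument of Kwapień and Pełczyński (1970).

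Section 2 describes the model and states the results. Section 3 discusses their scope. Appendix A contains the proofs.

## 2 Methodology

### 2.1 Model Setup

Let $T$ have hazard $\lambda_0(t)\exp(\beta_0^{\mathrm T}X)$, where $X\in\mathbb R^p$ does not depend on time. With censoring time $C$, we observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T<C)$. Define
$$N_i(t)=\Delta_iI(Y_i\le t),\qquad M_i(t)=N_i(t)-\int_0^tI(Y_i\ge s)e^{\beta_0^{\mathrm T}X_i}\lambda_0(s)\,ds .$$
The efficient score and its variance are
$$\psi(Z_i)=\int\{X_i-e(t)\}\,dM_i(t),\qquad \Sigma_0=E(\psi^{\otimes2}),$$
where $e(t)=E(X\mid Y=t,\Delta=1)$ and $a^{\otimes2}=aa^{\mathrm T}$. Let $\hat\beta$ be the whole-data partial likelihood estimator.

**Condition 1.** (i) $p\ge2$, $\beta_0\ne0$, and $X$ is centered multivariate $t$ with $\nu>1$ degrees of freedom and a nonsingular scale matrix. (ii) $\lambda_0\equiv1$. (iii) $C$ is independent of $(X,T)$ and has upper endpoint $\tau<\infty$. Its law consists of a bounded density on $(0,\tau)$ and possibly an atom at $\tau$.

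The time-independent simulation design of Su and Wang (2025) satisfies Condition 1 with $\nu=10$.

Under Condition 1, a linear change of coordinates makes the scale matrix the identity and gives $\beta_0=(b,0,\dots,0)^{\mathrm T}$ with $b>0$. Write $X=(V,W^{\mathrm T})^{\mathrm T}$ with $V$ scalar, and use subscripts $V$ and $W$ for the corresponding blocks. The $W$ block of an estimator measures the error in its direction. It governs ratios of coefficients, and coefficients whose true value is zero.

The linear predictor $\eta=bV$ has a density $f$ with $f(z)\sim c|z|^{-\nu-1}$, where
$$c=\frac{b^\nu\nu^{\nu/2}\,\Gamma\{(\nu+1)/2\}}{\pi^{1/2}\,\Gamma(\nu/2)}.$$
For $\nu\ne2$ and a sample size $m$, put
$$u_m=(cm)^{1/(\nu+1)},\qquad D_m=\frac{\pi\,u_m^3}{b^2(\nu^2-1)\,|\sin\{3\pi/(\nu+1)\}|}.$$
If $\nu>2$, symmetry gives $\Sigma_0=\mathrm{diag}(\sigma_V^2,\sigma_W^2I_{p-1})$ with finite positive diagonal entries.

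### 2.2 Moment-assisted Subsampling Methods

Given its size, a uniform subsample may be taken to be $Z_1,\dots,Z_r$. Write $\mathbb P_r$ and $\mathbb P_n$ for the subsample and whole-data averages. Within the subsample, let
$$\omega_i(t,\beta)=\frac{I(Y_i\ge t)e^{\beta^{\mathrm T}X_i}}{\sum_jI(Y_j\ge t)e^{\beta^{\mathrm T}X_j}},\qquad \bar X=\sum_i\omega_iX_i,\qquad N=\sum_iN_i,$$
with $0/0=0$. The information matrix and the score residuals are
$$\widetilde\Sigma(\beta)=\frac1r\int\sum_i\omega_i(X_i-\bar X)^{\otimes2}dN,\qquad \tilde\psi_i(\beta)=\int(X_i-\bar X)(dN_i-\omega_i\,dN).$$
Let $\tilde\beta_{\rm uni}$ be the subsample partial likelihood estimator. For a moment function $h$, the estimator of Su and Wang (2025) is
$$\tilde\beta_{\rm MCox}=\tilde\beta_{\rm uni}-\widetilde\Sigma^{-1}\,\mathrm{cov}_r(\tilde\psi,h)\,\mathrm{var}_r(h)^{-1}(\mathbb P_r-\mathbb P_n)h. \tag{1}$$
Here $\mathrm{cov}_r$ and $\mathrm{var}_r$ are subsample covariances, and $\widetilde\Sigma$ and $\tilde\psi$ are evaluated at $\tilde\beta_{\rm uni}$.

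We also consider a much larger class. Let $\mathcal S$ consist of the subsample and any independent randomization. A *finite moment method* fixes a finite set $\mathcal M$ and a measurable map $\mu(z;\mathcal S)\in\mathcal M$. Its output is any measurable function of
$$\mathcal S\quad\text{and}\quad\{X_i,\ \Delta_i,\ \mu(Z_i;\mathcal S)\}_{i>r}.$$
The size of $\mathcal M$ may grow arbitrarily fast with $n$.

This class allows any finite number of moment functions, chosen from the subsample and evaluated in a finite number format. It also allows any fixed number of adaptive passes, because $\mu$ can list the values of all functions that might be requested. MCox with the estimated optimal moment belongs to the class without rounding, if its pilot is counted in $r$. Indeed, that moment uses $Y_i$ only through its position among the pilot times.

### 2.3 Asymptotic Properties

**Condition 2.** The function $h$ does not depend on $n$, and $\mathrm{var}\{h(Z)\}$ is finite and nonsingular.

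Following Su and Wang (2025), call $h$ *optimal* if $\psi=B(h-Eh)$ almost surely for some matrix $B$.

**Theorem 1.** *Assume Conditions 1 and 2, $\nu>2$, $r\to\infty$ and $r/n\to0$.*

*(a) If $h$ is not optimal, $r^{1/2}(\tilde\beta_{\rm MCox}-\beta_0)$ has a normal limit with nonzero covariance.*

*(b) If $h$ is optimal, then*
$$\tilde\beta_{\rm MCox}-\beta_0=\Sigma_0^{-1}\mathbb P_n\psi+\frac{D_r^{1/2}}{\sigma_W^2\,r}\,Q_n,$$
*where $Q_n\to N\{0,\mathrm{diag}(0,I_{p-1})\}$ in distribution and is asymptotically independent of $n^{1/2}\mathbb P_n\psi$.*

*Consequently, $n^{1/2}(\tilde\beta_{\rm MCox}-\beta_0)\to N(0,\Sigma_0^{-1})$ if and only if $h$ is optimal and $r/n^{(\nu+1)/(2\nu-1)}\to\infty$.*

The threshold is $n^{11/19}$ for $\nu=10$ and $n^{4/5}$ for $\nu=3$. Its exponent tends to one as $\nu\downarrow2$. When $r$ is of smaller order than the threshold, MCox is not even $n^{1/2}$-consistent.

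The mechanism is as follows. A subject with a large predictor $\eta$ fails near time $e^{-\eta}$ and competes with about $rf(\eta)$ other subjects in the subsample. For $\eta\gg u_r$, it typically has no competitor. It then contributes to $\mathbb P_r\psi$ but almost nothing to the partial likelihood. The correction in (1) subtracts noise that was never in $\tilde\beta_{\rm uni}$.

If $C$ has an atom at $\tau$, $h=\psi$ and $r\gg n^{1/2}$, Conditions 1–4 of Su and Wang (2025) hold as written. Taking $\nu=10$ and $r\asymp n^{0.55}$ thus gives a counterexample to their efficiency conclusion. The step that fails is the $O_P(1/r)$ bound in their Lemma 2. If their Condition 1 is intended to include bounded covariates, there is no contradiction, but their theory then excludes their simulation design.

Allowing the correction to vary with $n$ does not improve the order of the remainder.

**Theorem 2.** *Assume Condition 1, $\nu>2$ and $r\to\infty$. There is an $\epsilon>0$ such that, for any measurable $\mathbb R^p$-valued functions $g_n$, possibly random but independent of the subsample,*
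$$\liminf_n P\left\{\|\tilde\beta_{\rm uni}-(\mathbb P_r-\mathbb P_n)g_n-\beta_0\|>\epsilon D_r^{1/2}/r\right\}\ge\frac15 .$$

When the covariates have infinite variance, the sparse risk sets carry most of the information about the direction of $\beta_0$.

**Theorem 3.** *Under Condition 1 with $1<\nu<2$,*
$$D_n^{1/2}\hat\beta_W\to N(0,I_{p-1})\ \text{in distribution},\qquad \hat\beta_V-b=O_P(n^{-1/2}).$$

A *time change* applies a strictly increasing, piecewise linear map, with jumps allowed, to both $T$ and $C$. It produces a Cox model with the same coefficient, a piecewise constant baseline hazard and independent censoring. It leaves $\hat\beta$ unchanged. Put $\beta(\theta)=b(\cos\theta,\sin\theta,0,\dots,0)^{\mathrm T}$.

**Theorem 4.** *Assume Condition 1 with $1<\nu<2$. There are constants $c_1,c_2>0$, depending only on the design, with the following property. Let $1\le r\le n$ and*
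$$\theta_n=c_1\{n\,r^{(2-\nu)/(\nu+1)}\}^{-1/2}.$$
*For every finite moment method $\tilde\beta$, there are a time change and a true coefficient $\beta\in\{\beta(0),\beta(\theta_n)\}$ under which the second coordinate satisfies*
$$P(|\tilde\beta_2-\beta_2|\ge c_2\theta_n)\ge1/3 .$$

By Theorem 3 and rotational symmetry, $\hat\beta_2-\beta_2=O_P(n^{-3/(2\nu+2)})$ under all these distributions. In the worst case, every finite moment method therefore loses at least a factor of order
$$(n/r)^{(2-\nu)/(2\nu+2)},$$
which diverges whenever $r=o(n)$. When $r=n$, every estimator is a finite moment method. Hence the rate for $\hat\beta_W$ in Theorem 3 cannot be improved uniformly over these distributions.

### 2.4 Connection with the One-step Estimator

With finite variance, the subjects responsible for Theorem 1 carry a vanishing fraction of the information and can be discarded. The following estimator is a trimmed, sample-split version of OSES. Weighted modifications of the Cox score have been studied for robustness by Sasieni (1993), among others.

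Let $K=\{\log(r^2/n)\}^{1/2}$ and $J_i=I(\|X_i\|\le K)$. Multiply each counting process and at-risk indicator by $J_i$, and split the subsample into three parts of size $\lfloor r/3\rfloor$.

1. From the first part, compute the partial likelihood estimator $\check\beta$ and its information matrix $\check\Sigma$, normalized by the size of the part.
2. From the second, compute the averages $\check S^{(l)}(t)$ of $J_iI(Y_i\ge t)e^{\check\beta^{\mathrm T}X_i}X_i^{\otimes l}$ for $l=0,1$, where $X^{\otimes0}=1$ and $X^{\otimes1}=X$. Set $\check e=\check S^{(1)}/\check S^{(0)}$.
3. From the third, compute the average $\check F(t)$ of $J_iN_i(t)$.

Define
$$\check h(Z_i)=J_i\int\{X_i-\check e(t)\}\left\{dN_i(t)-I(Y_i\ge t)e^{\check\beta^{\mathrm T}X_i}\frac{d\check F(t)}{\check S^{(0)}(t)}\right\},$$
$$\tilde\beta_{\rm trim}=\check\beta+\check\Sigma^{-1}\frac1{n-r}\sum_{i>r}\check h(Z_i).$$
This uses $p$ moments, which can be computed in $O(n\log r)$ time.

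**Condition 3.** $E\|X\|^2<\infty$; $C$ and $T$ are independent given $X$; $Y\le\tau$ and $P(Y=\tau)>0$; $\int_0^\tau\lambda_0(t)dt<\infty$; and $\Sigma_0$ is positive definite.

**Theorem 5.** *Under Condition 3, if $r^2/n\to\infty$ and $r/n\to0$, then*
$$\tilde\beta_{\rm trim}-\beta_0=\Sigma_0^{-1}\mathbb P_n\psi+o_P(n^{-1/2}).$$

## 3 Concluding Remark

Multivariate $t$ covariates limit moment assistance in two ways. For $\nu>2$, the limitation comes from the initial estimator and can be removed by trimming. For $1<\nu<2$, it comes from the information in a uniform subsample, and no finite collection of finite-precision moments removes it on every time scale.

Theorems 1 and 2 do not cover moment functions that depend on $\tilde\beta_{\rm uni}$ itself. We have not shown that the bound in Theorem 4 is attained when $r=o(n)$. The cases $\nu=2$ and $\nu\le1$, time-dependent covariates and nonuniform sampling are not treated. No simulations are reported. For $\nu=10$, $D_r$ grows only like $r^{3/11}$, so our results are compatible with the good finite-sample performance observed by Su and Wang (2025).

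## Appendix A Proofs of Theorems 1–5

We first prove four lemmas. Constants in $\lesssim$ and $\asymp$ depend only on the design and on fixed exponents.

Under Condition 1, consider a sample of size $m\ge4$ and write $u=u_m$. Index time by $z=-\log t>-\log\tau$. Put $\langle z\rangle=1+|z|$, $G=P(C\ge t)$ and
$$y_i=e^{\eta_i-z}I(Y_i\ge t),\qquad A=\sum_iy_i,\qquad \omega_i=y_i/A,\qquad \xi_i=X_i-e(t).$$
A bar denotes an $\omega$-weighted mean, and $M=\sum_iM_i$. The compensator of $dN_i$ is $y_i\,dz$. Also $E(y_i\xi_i)=0$ and $\xi_{iW}=W_i$. The unnormalized score and information at $\beta_0$ are
$$U=\sum_i\psi(Z_i)-R,\qquad R=\int\bar\xi\,dM,$$
$$\mathcal I=\sum_i\int y_i\xi_i^{\otimes2}dz+\int\sum_i\omega_i\xi_i^{\otimes2}dM-\int\bar\xi^{\otimes2}dN. \tag{2}$$
The conditional distribution of a multivariate $t$ vector gives
$$W=\{(\nu+V^2)/(\nu-1)\}^{1/2}\zeta. \tag{3}$$
Here $\zeta$ is independent of $(V,T,C)$, is spherically symmetric with identity covariance, and satisfies $P(\|\zeta\|>x)\lesssim x^{-\nu-1}$.

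**Lemma 1.** *Assume Condition 1. For fixed $a>0$, $l\ge0$ and $0\le k<\nu+1$, uniformly in $z$,*
$$Ey\asymp Gf(z),\qquad E(y^a|\xi_V|^l)\lesssim Gf(z),\qquad E(y^a\|W\|^k)\lesssim Gf(z)\langle z\rangle^k. \tag{4}$$
*Moreover,*
$$E\Big(A\|\bar\xi\|^2+A\sum_i\omega_i^2\|\xi_i\|^2\Big)\lesssim\langle z\rangle^2\min\{1,mf(z)\}, \tag{5}$$
*and the same bound holds for the $V$ block without the factor $\langle z\rangle^2$. Finally,*
$$E\sum_iy_i\|W_i-\bar W\|^2\lesssim\langle z\rangle^2\min[mf(z),\{mf(z)\}^{3/2}]. \tag{6}$$

*Proof.* For nonnegative $g$,
$$E\{y^ag(\eta)\}=G\int\exp(as-e^s)\,g(z+s)f(z+s)\,ds .$$
We have $f(z)\asymp\langle z\rangle^{-\nu-1}$ and $\langle s\rangle^{-1}\le\langle z+s\rangle/\langle z\rangle\le\langle s\rangle$. It follows that $be_V(t)-z$ is bounded. Together with (3), this proves (4).

Each term inside the expectation in (5) is at most $\sum_iy_i\|\xi_i\|^2$, which gives the bound $\langle z\rangle^2mf(z)$. On the event $A\ge mEy/2$, each term contributes at most $2E(y^2\|\xi\|^2)/Ey\lesssim\langle z\rangle^2$, because the $y_i\xi_i$ are independent and centered. On the complement, Chebyshev's inequality bounds each contribution by
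$$mE(y\|\xi\|^2)\,P(A-y_1<mEy/2)\lesssim E(y\|\xi\|^2)\frac{Ey^2}{(Ey)^2}\lesssim\langle z\rangle^2 .$$
The same argument applies to the $V$ block.

By (3), the left side of (6) equals $\sum_iE\{\|W_i\|^2y_i(1-\omega_i)\}$. Bound $y_i(1-\omega_i)$ either by $y_i$ or by $y_i^{1/2}(A-y_i)^{1/2}$. Independence, Jensen's inequality and (4) give the two bounds. ∎

In particular,
$$E\int\|\xi_i\|^kdN_i=\int E(y\|\xi\|^k)\,dz<\infty\qquad(0\le k<\nu). \tag{7}$$

**Lemma 2.** *Assume Condition 1 and let $m\to\infty$.*

*(a) If $\nu>2$, then $D_m^{-1/2}R_W\to N(0,I)$ in distribution and $ER_V^2=O(u)$.*

*(b) If $1<\nu<2$, then $D_m^{-1/2}U_W\to N(0,I)$ in distribution and $\mathcal I_{WW}/D_m\to I$ in probability.*

*Proof.* The predictable variations of $R_W$ and $U_W$ are $\int F_1dz$ and $\int F_2dz$, where
$$F_1=A\bar W^{\otimes2},\qquad F_2=\sum_iy_iW_i^{\otimes2}-F_1 .$$

*Local limit.* Fix $x>0$ and take $z=xu$. Then $mf(z+s)\to\rho=x^{-\nu-1}$ uniformly for bounded $s$, and $G\to1$. By the Poisson limit theorem, the points $(y_i,W_i/u)$ with $y_i$ in a compact subset of $(0,\infty)$ converge to a marked Poisson process. Its intensity is $\rho y^{-1}e^{-y}dy$, and its marks are independent copies of $x\zeta/\{b(\nu-1)^{1/2}\}$. Distinct values of $x$ give independent limits, because they eventually involve disjoint ranges of $\eta$.

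Consider the three sums
$$A,\qquad \sum_iy_iW_i/u,\qquad \sum_iy_iW_i^{\otimes2}/u^2 .$$
By the integral formula in the proof of Lemma 1, the terms with $y_i\notin[1/L,L]$ have expected total norm tending to zero as $L\to\infty$, uniformly in $m$. The sums therefore converge jointly in distribution, and their means converge. The limit of $A$ has the gamma distribution with shape $\rho$ and is positive. Hence $F_1/u^2$ and $F_2/u^2$ converge in distribution. They are uniformly integrable, since both lie between zero and the third sum.

In the limit, Mecke's formula for Poisson processes gives
$$E\Big(\sum_iy_i^2/A\Big)=\rho\int_0^\infty E\Big(\frac y{y+A}\Big)e^{-y}dy=\frac\rho{1+\rho},$$
since the integral is the mean of a Beta$(1,\rho)$ variable. Thus
$$\frac{EF_1}{u^2}\to\frac{x^2}{b^2(\nu-1)}\frac{\rho}{1+\rho}I,\qquad \frac{EF_2}{u^2}\to\frac{x^2}{b^2(\nu-1)}\frac{\rho^2}{1+\rho}I. \tag{8}$$

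*Integration over $x$.* Suppose random functions $H_m(x)$ have these properties:

- $E|H_m(x)|$ is bounded by an integrable function of $x$;
- $\{H_m(x)\}_m$ is uniformly integrable for each $x$;
- $H_m(x)$ and $H_m(x')$ converge jointly to independent limits for $x\ne x'$.

Then $\int H_m\,dx\to\int\lim EH_m\,dx$ in $L^1$. To see this, restrict $x$ to a compact interval and truncate $H_m$, at arbitrarily small cost in $L^1$. The variance of the truncated integral tends to zero by dominated convergence.

Apply this to the entries of $F_1(xu)/u^2$ when $\nu>2$, and of $F_2(xu)/u^2$ when $1<\nu<2$. By (5) and (6), integrable envelopes are constant multiples of
$$(1+x)^2\min(1,x^{-\nu-1})\qquad\text{and}\qquad\min\{x^{1-\nu},x^{(1-3\nu)/2}\},$$
respectively. The range $z<0$ contributes $o(u^3)$ in either case. Now use
$$\int_0^\infty\frac{x^{s-1}}{1+x^{\nu+1}}dx=\frac{\pi}{(\nu+1)\sin\{\pi s/(\nu+1)\}}$$
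with $s=3$ or $s=2-\nu$. By (8), the relevant predictable variation divided by $D_m$ converges to $I$.

*Normality.* Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) now gives the normal limits, provided jumps larger than $\epsilon u^{3/2}$ contribute $o_P(u^3)$ to the predictable variation. For fixed $x$, we have $\bar W=O_P(u)$. Also, (4) with $2<k<\nu+1$ gives
$$E\sum_iy_i\|W_i\|^2I(\|W_i\|>\epsilon u^{3/2}/2)=o(u^2).$$
The contribution of large jumps at $z=xu$ is therefore $o_P(u^2)$. It is dominated by the trace of $F_1$ or $F_2$, so the integration argument applies with limit zero.

*Remaining claims.* The bound on $ER_V^2$ follows by integrating (5). Next, $\mathcal I_{WW}=\int(F_2/A)\,dN$, and $F_2/A=O_P(u^2)$ for fixed $x$. The part with $\|F_2/A\|>u^{5/2}$ has mean $o(u^3)$, again by the integration argument. The rest differs from its compensator by a martingale with variance $O(u^{11/2})=o(D_m^2)$. ∎

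Let $\mathcal G$ denote the *grouped data*. They consist of all $(X_i,\Delta_i)$, the set $\{i:Y_i=\tau\}$, and the order of $Y_i$ and $Y_j$ for every $i\le n$ and $j\le r$.

**Lemma 3.** *Fix $n$, $r$, $\epsilon>0$ and two distributions satisfying Condition 1 with the same $\tau$. Let $\phi\in\{0,1\}$ be a finite moment method. There are a time change and a randomized test $\bar\phi(\mathcal G)$ such that, under each distribution, the expectation of $\phi$ on the time-changed data is within $\epsilon$ of $E\bar\phi(\mathcal G)$.*

*Proof.* Our time changes will fix $\tau$. The set $\{i:Y_i=\tau\}$ has finitely many possible values, which can be handled by successive subsequence extractions. We therefore fix this set and index only the remaining times. Let $x$ collect all covariates, failure indicators and randomization. Let $Q$ be a probability measure dominating its law under both distributions.

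Choose disjoint intervals $I_1<I_2<\cdots$ in $(0,\tau)$. For a tuple $\mathbf k$ of distinct positive integers, let $\phi_{\mathbf k}(x)$ be the mean of $\phi$ when the $Y_i$ are independent and uniform on $I_{k_i}$. These functions lie in $\{g:0\le g\le1\}$, which is compact and metrizable in the weak topology of $L^2(Q)$.

Ramsey's theorem states that any finite coloring of the subsets of $\mathbb N$ of a given finite size is constant on the subsets of some infinite set. Color each subset by the cells, in a finite partition of this compact space, that contain $\phi_{\mathbf k}$ for its various orderings. Let the mesh tend to zero and take a diagonal subsequence of the intervals. After relabeling,
$$\phi_{\mathbf k}\to\phi_\sigma\ \text{weakly, as }\min_ik_i\to\infty\text{ with }\mathbf k\text{ in the order }\sigma. \tag{9}$$

Suppose $\sigma'$ is obtained from $\sigma$ by exchanging two adjacent records $i,j>r$. We claim that $\phi_\sigma=\phi_{\sigma'}$. Fix a function $v(x)$ with $|v|\le1$. Fix the other indices, leaving a block of $L$ consecutive integers available for $k_i$ and $k_j$. Let $a_{kl}=\int v\phi_{\mathbf k}\,dQ$ when $k_i=k$ and $k_j=l$.

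Given $x$ and the other times, the values $\mu(Z_i;\mathcal S)$ and $\mu(Z_j;\mathcal S)$ are independent, with probability vectors $p_k$ and $q_l$. Thus $a_{kl}=E(p_k^{\mathrm T}\Phi q_l)$. The random matrix $\Phi$ does not depend on $k,l$ and has entries bounded by one. Hilbert's inequality says that the matrix with off-diagonal entries $1/(l-k)$ and zero diagonal has operator norm at most $\pi$. Since $\|p_k\|\le1$ and $\|\Phi q_l\|\le|\mathcal M|^{1/2}$,
$$\Big|\sum_{k\ne l}\frac{a_{kl}}{l-k}\Big|\le\pi L|\mathcal M|^{1/2}.$$
Send all indices to infinity with $L$ fixed. By (9), the left side tends to
$$\Big|\int v(\phi_\sigma-\phi_{\sigma'})\,dQ\Big|\sum_{1\le k<l\le L}\frac1{l-k}.$$
The last sum has order $L\log L$. Letting $L\to\infty$ proves the claim. Consequently $\bar\phi=\phi_{\sigma(Y)}(x)$, where $\sigma(Y)$ is the order of the observed times, is a randomized test based on $\mathcal G$.

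Finally, divide $(0,\tau)$ into $L$ equal cells. As $L\to\infty$, the probability that two times share a cell tends to zero. Both joint densities are also approximated in $L^1$ by their averages over the time cells. Fix $L$ so that these errors are small. Map the $l$th cell linearly onto $I_{s+l}$. Under the averaged densities, the transformed times are independent and uniform on their intervals, given $x$ and the cells. By (9), taking $s$ large proves the lemma. ∎

**Lemma 4.** *Assume Condition 1 with $1<\nu<2$. Let $E_\theta$ refer to the coefficient $\beta(\theta)$. For every randomized test $\bar\phi(\mathcal G)$,*
$$|E_\theta\bar\phi-E_0\bar\phi|\lesssim|\theta|\,(nu_r^{2-\nu})^{1/2}.$$

*Proof.* The score for $\theta$ at zero in the uncensored data is
$$S=b\sum_iW_{i1}S_i,\qquad S_i=1-e^{\eta_i}T_i .$$
It is integrable because $\nu>1$. By rotational symmetry, the second moment $\mathcal J$ of the conditional expectation of the score given $\mathcal G$ is the same for all $\theta$. Integrating the derivative of the density and applying the Cauchy–Schwarz inequality bounds the required difference by $|\theta|\mathcal J^{1/2}$. By (3), $E(S_i\mid\mathcal G)$ does not depend on the $\zeta$'s, so the cross terms vanish and
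$$\mathcal J\lesssim\sum_iE\big[\langle\eta_i\rangle^2\{E(S_i\mid\mathcal G)\}^2\big].$$

For $i>r$, cut the real line at $-\log C_i$ and at $-\log Y_j$, $j\le r$. For $i\le r$, use all $j\ne i$ instead. Reveal $X_i$, $C_i$, the other records, and the cell containing $-\log T_i$. These data determine $\mathcal G$, so conditioning on them can only increase the $i$th term.

Condition on $\eta_i$ and the cuts, and let $d$ be the distance from $\eta_i$ to the nearest cut. The variable $-\log T_i-\eta_i$ is standard Gumbel. Hence the event $\mathcal E$ that $-\log T_i$ falls outside the cell containing $\eta_i$ has probability $q\lesssim e^{-d}$. If $q\le1/2$, then $ES_i=0$ gives
$$E\{E(S_i\mid\text{cell})^2\}\le E(S_i^2I_{\mathcal E})+2\{E(S_iI_{\mathcal E})\}^2\lesssim q^{1/2}\lesssim e^{-d/2}.$$
The final bound also holds if $q>1/2$, because $ES_i^2=1$.

The density of $-\log T$ is $\lesssim f$, and $Ee^{|\log C|/2}<\infty$. Each cut $\gamma$ therefore satisfies $Ee^{-|\gamma-\eta|/2}\lesssim f(\eta)$. With at most $m+1$ cuts, the $i$th term is at most a constant times
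$$\int\langle\eta\rangle^2f(\eta)\min\{1,mf(\eta)\}\,d\eta\asymp u_m^{2-\nu}.$$
Thus $\mathcal J\lesssim nu_r^{2-\nu}+ru_n^{2-\nu}\lesssim nu_r^{2-\nu}$, since $(2-\nu)/(\nu+1)<1$. ∎

### Proof of Theorem 1

Take $m=r$ and put $\delta=(D_r/r)^{1/2}\asymp u^{1-\nu/2}\asymp r^{-(\nu-2)/(2\nu+2)}$.

*Step 1: the information matrix.* Choose $a\in(1,2]$ with $a<\nu/2$ and $1-1/a>(\nu-2)/(2\nu+2)$. Garsia's inequality bounds the $L^a$ norm of a compensator by $a$ times that of the increasing process. By (7), the independent summands in the first term of (2) thus have finite $a$th moments. The von Bahr–Esseen inequality shows that their sum is $r\Sigma_0+O_P(r^{1/a})$.

By the Burkholder–Davis–Gundy and Jensen inequalities, the second term of (2) has $a$th moment at most a constant times $E\int\sum_i\omega_i\|\xi_i\|^{2a}dN=O(r)$. The third term is $O_P(u^3)=O_P(r\delta^2)$ by (5). Hence $\widetilde\Sigma(\beta_0)=\Sigma_0+o_P(\delta)$.

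*Step 2: the subsample estimator.* We have $\max_{i\le r}\|X_i\|=O_P(r^{1/\nu})$. On any ball of radius $O(r^{-1/2})$ about $\beta_0$, all weights therefore change by factors $1+O_P(\epsilon_r)$, uniformly, where $\epsilon_r=r^{1/\nu-1/2}=o(\delta)$. The weighted covariance equals $\frac12\sum_{i,j}\omega_i\omega_j(X_i-X_j)^{\otimes2}$. Hence $\widetilde\Sigma(\beta)=\Sigma_0+o_P(\delta)$ uniformly on the ball.

Since $U=O_P(r^{1/2})$, concavity gives $\tilde\beta_{\rm uni}-\beta_0=O_P(r^{-1/2})$. Expanding the score equation gives
$$\tilde\beta_{\rm uni}-\beta_0=\Sigma_0^{-1}(\mathbb P_r\psi-R/r)+o_P(D_r^{1/2}/r). \tag{10}$$

*Step 3: the score residuals.* We show that
$$\frac1r\sum_i\|\tilde\psi_i(\tilde\beta_{\rm uni})-\psi(Z_i)\|\,\{1+\|h(Z_i)\|\}=o_P(\delta). \tag{11}$$
By Step 2, replacing $\tilde\beta_{\rm uni}$ by $\beta_0$ changes the $i$th residual by at most $O_P(\epsilon_r)\int H_i\,dL_i$, where
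$$H_i=\|\xi_i\|+\sum_j\omega_j\|\xi_j\|,\qquad dL_i=dN_i+\omega_i\,dN .$$
The process $L_i$ has jumps at most two. Its compensator is at most $2e^{\eta_i}T_i$, an exponential variable. Thus $L_i(\tau)$ has bounded moments of every order. For $2<k<\nu$, exchangeability, Jensen's inequality and (7) give $E\int H_i^kdL_i=O(1)$. Hölder's inequality then gives $E(\int H_i\,dL_i)^2=O(1)$. The replacement therefore contributes $O_P(\epsilon_r)$ to (11).

At $\beta_0$,
$$\tilde\psi_i(\beta_0)-\psi(Z_i)=-\int\bar\xi\,(dM_i-\omega_i\,dM)-\int\omega_i\xi_i\,dM .$$
Write this as $d_i'+d_i''$, corresponding to $z\le u^{1/2}$ and $z>u^{1/2}$. The martingale isometry, exchangeability and (5) give
$$E\|d_i'\|^2=O(u^{3/2}/r)=o(\delta^2),\qquad E\|d_i''\|^2=O(\delta^2).$$
Bounding the integrals by their total variation also gives
$$E\|d_i''\|\lesssim\int_{u^{1/2}}^\infty E(y\|\xi\|)\,dz\lesssim u^{(1-\nu)/2}=o(\delta).$$
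For $h_*=1+\|h(Z_i)\|$ and any fixed $L$, it follows that
$$E(\|d_i''\|h_*)\le L\,o(\delta)+O(\delta)\,[E\{h_*^2I(h_*>L)\}]^{1/2}.$$
Let $r\to\infty$ and then $L\to\infty$. The Cauchy–Schwarz inequality handles $d_i'$, and (11) follows.

*Step 4: conclusion.* Write $\psi=B(h-Eh)+\varepsilon$, where $\varepsilon$ is uncorrelated with $h$. By (11), the coefficient $\mathrm{cov}_r(\tilde\psi,h)\mathrm{var}_r(h)^{-1}$ equals $B+o_P(1)$. Substituting in (1) gives
$$\tilde\beta_{\rm MCox}-\beta_0=\Sigma_0^{-1}\mathbb P_r\varepsilon+o_P(r^{-1/2}),$$
which proves (a).

If $\varepsilon=0$, the coefficient equals $B+o_P(\delta)$. Then (1) and (10) give
$$\tilde\beta_{\rm MCox}-\beta_0=\Sigma_0^{-1}(\mathbb P_n\psi-R/r)+o_P(D_r^{1/2}/r).$$
Lemma 2(a) gives the limit of $Q_n$. The term $R$ depends only on the subsample, whose contribution to $n^{1/2}\mathbb P_n\psi$ is $o_P(1)$. This proves asymptotic independence. Finally, $nD_r/r^2\to0$ exactly when $r/n^{(\nu+1)/(2\nu-1)}\to\infty$. ∎

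### Proof of Theorem 2

Split the subsample into nearly equal groups $1$ and $2$, and take independent copies $1'$ and $2'$. Compute the estimator on each of the four subsamples $12$, $1'2$, $12'$ and $1'2'$, keeping $g_n$ and the other $n-r$ records the same. Add the four errors with signs $+,-,-,+$. All sums of functions of single records cancel. By (10), the $W$ block of the result is
$$-\frac{R_W^{12}-R_W^{1'2}-R_W^{12'}+R_W^{1'2'}}{\sigma_W^2\,r}+o_P(D_r^{1/2}/r).$$

The numerator is the terminal value of a martingale. Its predictable variation is the sum of
$$\int A^{1}(\bar W^{12}-\bar W^{12'})^{\otimes2}dz$$
and three analogous terms, where superscripts identify groups. This integrand is at most $2(F_1^{12}+F_1^{12'})$. The proof of Lemma 2(a) therefore applies, with four independent Poisson processes and $\rho/2$ in place of $\rho$. The limiting integrand is nonzero almost surely, because the marks are independent and continuously distributed. Thus the numerator divided by $D_r^{1/2}$ has a normal limit with nonzero covariance.

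For small $\epsilon$, the alternating sum has norm above $4\epsilon D_r^{1/2}/r$ with probability at least $4/5$ for large $r$. The four errors have the same distribution, so a union bound completes the proof. ∎

### Proof of Theorem 3

Take $m=n$ and $H=\mathrm{diag}(n^{-1/2},D_n^{-1/2}I)$. By (2), (4) and (5), $U_V=O_P(n^{1/2})$ and
$$\mathcal I_{VV}/n\to\sigma_V^2=\int E(y\xi_V^2)\,dz\in(0,\infty).$$
The range $z\le u^{1/2}$ contributes $O_P(nu^{(2-\nu)/2})=o_P(D_n)$ to $\mathcal I_{WW}$. The range $z>u^{1/2}$ contributes $o_P(n)$ to $\mathcal I_{VV}$. Applying the Cauchy–Schwarz inequality on each range gives $\mathcal I_{VW}=o_P\{(nD_n)^{1/2}\}$. By Lemma 2(b), $H\mathcal IH\to\mathrm{diag}(\sigma_V^2,I)$.

It remains to justify a quadratic expansion. Let $d_i=\min_{j\ne i}|\eta_i-\eta_j|$, and choose $\kappa$ with $(\nu+2)/(\nu+1)<\kappa<3/2$. Since $f*f\lesssim f$,
$$E\{(1+d_i)^{-\nu-1}\mid\eta_i\}\lesssim\min\{1,nf(\eta_i)\}.$$
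By (3) and a union bound,
$$P\{\|W_i\|>u^\kappa(1+d_i)\text{ for some }i\}\lesssim nu^{-\kappa(\nu+1)}\int\min(1,nf)\,d\eta\lesssim u^{\nu+2-\kappa(\nu+1)}\to0 .$$
Fix $a\in\mathbb R^p$. Outside this event,
$$|a^{\mathrm T}H(X_i-X_j)|\le\epsilon_n(1+|\eta_i-\eta_j|)\quad\text{for all }i,j,$$
where $\epsilon_n=O(u^{\kappa-3/2}+n^{-1/2})$.

For a subject at risk, put $s_i=a^{\mathrm T}H(X_i-\bar X)$. Among subjects at risk, $\eta_i-\eta_j=\log(\omega_i/\omega_j)$, and $\sum_j\omega_j\log(1/\omega_j)\le\log n$. Therefore
$$|s_i|\le\epsilon_n\{1+\log(1/\omega_i)+\log n\}.$$
Thus $s_i\to0$ uniformly over $\omega_i\ge n^{-8}$. For the other subjects, $\omega_i(e^{|s_i|}+s_i^2)=O(n^{-4})$. Since $\sum_i\omega_is_i=0$, uniformly in time,
$$\log\sum_i\omega_ie^{s_i}=\frac{1+o(1)}2\sum_i\omega_is_i^2+O(n^{-3}).$$
Summing over failures shows that the log partial likelihood ratio at $\beta_0+Ha$ is
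$$a^{\mathrm T}HU-\tfrac12a^{\mathrm T}\mathrm{diag}(\sigma_V^2,I)a+o_P(1).$$
Suppose a concave process has such a pointwise expansion, with a tight linear coefficient and a negative definite quadratic part. Then its maximizer is within $o_P(1)$ of that of the quadratic (Hjort and Pollard, 1993, Basic Corollary). Lemma 2(b) completes the proof. ∎

### Proof of Theorem 4

Choose $c_1\le1$ so that the bound in Lemma 4 is at most $1/6$ at $\theta=\theta_n$. Apply Lemma 3 with $\epsilon=1/12$ to
$$\phi=I\{\tilde\beta_2>b\sin(\theta_n)/2\}.$$
After the resulting time change, the two error probabilities of $\phi$ sum to at least $1-1/6-2/12=2/3$. One of them is at least $1/3$. An error implies $|\tilde\beta_2-\beta_2|\ge b\sin(\theta_n)/2\ge b\theta_n/4$. ∎

### Proof of Theorem 5

Trimming on $X$ preserves the Cox model. Let $s_K^{(l)}(t,\beta)$, $e_K(t,\beta)$ and $F_K$ be the population versions of $\check S^{(l)}$, $\check e$ and $\check F$. Put
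$$\psi_K(Z_i)=J_i\int\{X_i-e_K(t,\beta_0)\}\,dM_i,\qquad \Sigma_K=E(\psi_K^{\otimes2}).$$
The martingale isometry gives
$$E\|\psi_K-\psi\|^2=E\{\Delta(1-J)\|X-e(Y)\|^2\}+E\{\Delta J\|e_K(Y,\beta_0)-e(Y)\|^2\}.$$
Both integrands tend to zero almost surely. The first is dominated. The second is uniformly integrable, because on $\Delta=J=1$ the difference equals $E\{X-e(Y)\mid Y,\Delta,J\}$. Hence $\psi_K\to\psi$ in $L^2$ and $\Sigma_K\to\Sigma_0$.

Write $O^*(a)$ for $O_P(e^{\kappa K}a)$ with some fixed $\kappa$. The choice of $K$ ensures that $O^*(r^{-1})=o_P(n^{-1/2})$ and $O^*(r^{-1/2})=o_P(1)$.

For $\|\beta-\beta_0\|\le1$, the trimmed relative risks and their first three derivatives are bounded by $e^{\kappa K}$. Since $P(Y=\tau,\|X\|\le K_0)>0$ for some $K_0$, all risk-set denominators are bounded away from zero with probability tending to one. For fixed $\beta$, the maximal inequality for empirical processes indexed by half-lines bounds the errors of the risk-set averages by $O^*(r^{-1/2})$, uniformly in $t$. The normalized score of the first part at $\beta_0$ has variance $O(1/r)$. Concavity and Taylor expansion thus give
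$$\check\beta-\beta_0=O_P(r^{-1/2}),\qquad\check\Sigma=\Sigma_K+O^*(r^{-1/2}).$$

Let $U_K(\beta)=E(J\Delta X)-\int e_K(t,\beta)\,dF_K$. Evaluating the population functions at $\check\beta$, direct calculation gives, for a record outside the subsample,
$$E(\check h\mid\mathcal S)=U_K(\check\beta)+\int(e_K-\check e)\,d(F_K-\check F)+\int(e_K-\check e)\Big(1-\frac{s_K^{(0)}}{\check S^{(0)}}\Big)d\check F .$$
The first term is $-\Sigma_K(\check\beta-\beta_0)+O^*(r^{-1})$. Given the first two parts, the second term is centered with variance $O^*(r^{-2})$. The third is $O^*(r^{-1})$ by the uniform bounds, since the second part is independent of $\check\beta$.

Also, $\|\check h-\psi_K\|_{L^2(P)}=O^*(r^{-1/2})$. Indeed, replacing $\check\beta$, $\check e$ and $\check S^{(0)}$ by their population values at $\beta_0$ costs $O^*(r^{-1/2})$. For each fixed record, what remains is the integral against $\check F-F_K$ of a nonrandom function bounded by $e^{\kappa K}$.

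Conditioning on $\mathcal S$ and applying Chebyshev's inequality now gives
$$\tilde\beta_{\rm trim}-\beta_0=\Sigma_0^{-1}\frac1{n-r}\sum_{i>r}\psi(Z_i)+o_P(n^{-1/2}).$$
The result follows because $r=o(n)$. ∎
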